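\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\ad}{\textit{ad}}
\newcommand{\stb}{\textit{stb}}
\newcommand{\co}{\textit{co}}
\newcommand{\infad}{\textit{infad}}
\newcommand{\infstb}{\textit{infstb}}
\newcommand{\infco}{\textit{infco}}
\newcommand{\cred}{\mathrm{Cred}}
\newcommand{\skep}{\mathrm{Skept}}
\newcommand{\ex}{\mathrm{Exist}}
\newcommand{\uni}{\mathrm{Uni}}

\title{Finite Covers in Finitary Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An argumentation framework (AF) is finitary if no argument has infinitely
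many attackers. Consider the admissible extensions of such an AF which
include one given set of arguments and avoid another. Andrews and San Mauro
proved that if these extensions have infinite union, then one of them is
infinite, and likewise for stable extensions. This theorem underlies their
arithmetical bounds for reasoning with infinite extensions.

We prove both cases at once by a short finite-cover argument, which needs
neither Ramsey's theorem nor a stagewise construction of the extension. We
also show that the analogous statement for complete extensions is false. The
counterexample answers a question of Andrews and San Mauro: for computably
finitary AFs, skeptical acceptance and uniqueness for infinite complete
extensions are $\Pi^1_1$-complete.
\end{abstract}

\maketitle

\section{Introduction}

Following Dung \cite{Dung}, a body of conflicting information is often
modeled by an \emph{argumentation framework} (AF), a directed graph whose
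vertices are arguments and whose edges are attacks. A \emph{semantics}
selects the sets of arguments, or \emph{extensions}, that a reasoner may
adopt. The cost of reasoning with the usual semantics is well charted for
finite AFs \cite{DD}. For infinite computable AFs, Andrews and San Mauro
\cite{ASM24} found that the standard problems about admissible, stable, and
complete extensions are $\Sigma^1_1$- or $\Pi^1_1$-complete whenever they are
not trivial.

In \cite{ASM}, the same authors showed that much of this difficulty
disappears if each argument has a finite, computable list of attackers. The
drop is least expected when only \emph{infinite} extensions are accepted,
since a limit of infinite sets can be finite. It rests on their main
combinatorial theorem \cite[Theorems 16 and 23]{ASM}: \emph{in a finitary AF,
if the admissible (respectively, stable) extensions which include a set $D$
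and avoid a set $E$ have infinite union, then one of them is infinite.}

Their proof for admissible extensions starts with infinitely many finite
extensions and applies the infinite Ramsey theorem to the graph of conflicts
among them. An anti-clique is handled by taking its union. From a clique, an
infinite extension is built in stages, alternating between two pigeonhole
lemmas, one to enlarge the set and one to defend it. The stable case has its
own lemma and its own construction. We know of no other proof; the later work
of Xu and Luo \cite{XL} in this setting concerns the grounded and preferred
semantics.

Here we give one short proof of both cases. Suppose that all the extensions
in question are finite. Then each lies inside a maximal one, and an extension
lies inside a maximal $M$ exactly when it avoids the \emph{finitely many}
attackers of $M$. So lying inside $M$ is an open condition. By compactness,
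finitely many $M$ suffice, and the union is finite.

The ingredients are familiar. Maximal admissible sets go back to
\cite{Dung}, and propositional descriptions of extensions appear in
\cite{BD}. Compactness has been applied to finitary AFs by Baroni, Cerutti,
Dunne, and Giacomin \cite{BCDG}, by Andrews and San Mauro \cite{SCC}, and, in
the form of ultrafilter limits, by Tan, Zhu, and Zhang \cite[Theorem 3]{TZZ}.
The proof in \cite{ASM} already uses the facts that attack between admissible
sets is mutual and that compatible admissible sets can be merged. Our
contribution is the observation that these facts turn the maximal extensions
into an open cover.

The proof also shows where to look for a counterexample for the complete
semantics, since compatible complete extensions need not have a complete
union. We give one, and use it to settle the two complexity questions left
open in \cite{ASM}.

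Sections \ref{sec:background} and \ref{sec:cfin} fix terminology, and Section
\ref{sec:results} lists the results. The new proof is in Section
\ref{sec:main}; it can be read directly after Section \ref{sec:top}. Section
\ref{sec:co} treats the complete semantics. Lower bounds which do not involve
the main theorem are deferred to Section \ref{sec:supp}. No result of
\cite{ASM} is assumed.

\section{Background}\label{sec:background}

\subsection{Argumentation theoretic background}

An AF is a pair $\F=(A,R)$ with $R\subseteq A\times A$. We write $a\att b$,
and say that $a$ \emph{attacks} $b$, for $(a,b)\in R$. A set attacks, or is
attacked, when one of its members does, or is. For $S\subseteq A$, let $S^-$
be the set of arguments that attack $S$. We call $\F$ \emph{finitary} if
every $\{a\}^-$ is finite.

A set $S$ is \emph{conflict-free} if $S\cap S^-=\emptyset$, and it
\emph{defends} $a$ if it attacks every member of $\{a\}^-$. A conflict-free
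set is
\begin{itemize}
\item \emph{admissible} ($\ad$) if it defends each of its members;
\item \emph{complete} ($\co$) if its members are exactly the arguments it
defends;
\item \emph{stable} ($\stb$) if it attacks each of its non-members.
\end{itemize}
Stable sets are admissible, as their attackers are non-members. For each of
these semantics $\sigma$, we write $\sigma(\F)$ for the family of
$\sigma$-extensions and $\textit{inf}\sigma(\F)$ for the family of infinite
ones. For $D,E\subseteq A$, put
\[
\K_\sigma(D,E)=\{S\in\sigma(\F): D\subseteq S \text{ and } S\cap E=\emptyset\}.
\]

\subsection{Topological background}\label{sec:top}

We identify the power set of $A$ with the product space $\{0,1\}^A$. A
condition on $S\subseteq A$ is \emph{local} if it depends only on $S\cap P$
for some fixed finite set $P$. A local condition defines a family which is
both open and closed.

The main proof uses one outside fact: $\{0,1\}^A$ is compact, and hence so
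are its closed subsets. This is the compactness theorem of propositional
logic; for countable $A$, it is K\"onig's lemma for binary trees.

\subsection{Computability theoretic background}

We refer to \cite{Rogers} for the arithmetical and analytical hierarchies. A
set is $u$-$\Sigma^0_2$ if it is the union of a $\Sigma^0_2$ set and a
$\Pi^0_2$ set, and $d$-$\Sigma^0_2$ if its complement is $u$-$\Sigma^0_2$.

A \emph{tree} is a prefix-closed set of finite strings of natural numbers. A
\emph{chain} in a tree is a set of nodes, any two of which are comparable
under the prefix order. A tree has an infinite path iff it has an infinite
chain. For computable trees, having no infinite path is a $\Pi^1_1$-complete
property \cite[Chapter 16]{Rogers}.

\section{Computably finitary argumentation frameworks}\label{sec:cfin}

We adopt the conventions of \cite{ASM}. An AF with arguments
$a_0,a_1,\dots$ is \emph{computably finitary} if some algorithm, on input
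$n$, outputs the full finite list of attackers of $a_n$. The AF is presented
by an index for this algorithm. For a semantics $\sigma$, we consider four
problems:
\begin{itemize}
\item $\cred_\sigma$: given $\F$ and $a$, is $a$ in some member of $\sigma(\F)$?
\item $\skep_\sigma$: given $\F$ and $a$, is $a$ in all members of $\sigma(\F)$?
\item $\ex_\sigma$: given $\F$, does $\sigma(\F)$ have a member?
\item $\uni_\sigma$: given $\F$, does $\sigma(\F)$ have exactly one member?
\end{itemize}
These symbols always refer to computably finitary AFs. The cost of
recognizing a valid index is not counted: upper bounds need only be correct
on valid indices, and reductions must output valid indices.

\section{Results}\label{sec:results}

Our main purpose is the proof of Theorem \ref{thm:main}, which applies to
finitary AFs of any cardinality and involves no computability. Table
\ref{table} shows the complexity results that accompany it. The two boxed
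entries are new. The others are due to \cite{ASM}, and we derive them again
below. We do not revisit the remaining semantics studied there.

\begin{table}[ht]
\caption{Infinite extensions of computably finitary AFs. Each problem is
complete for the class shown.}\label{table}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\sigma$ & $\cred_\sigma$ & $\skep_\sigma$ & $\ex_\sigma$ & $\uni_\sigma$\\
\hline
$\infad$ & $u$-$\Sigma^0_2$ & $d$-$\Sigma^0_2$ & $u$-$\Sigma^0_2$ & $\Pi^0_3$\\
\hline
$\infstb$ & $\Pi^0_2$ & $\Sigma^0_2$ & $\Pi^0_2$ & $\Pi^0_3$\\
\hline
$\infco$ & $u$-$\Sigma^0_2$ & $\boxed{\Pi^1_1}$ & $u$-$\Sigma^0_2$ & $\boxed{\Pi^1_1}$\\
\hline
\end{tabular}
\end{table}

\section{Infinite admissible and infinite stable}\label{sec:main}

The following statement is \cite[Theorem 16]{ASM} for $\sigma=\ad$ and
\cite[Theorem 23]{ASM} for $\sigma=\stb$.

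\begin{theorem}[Andrews and San Mauro]\label{thm:main}
Let $\F=(A,R)$ be a finitary AF, let $D,E\subseteq A$, and let
$\sigma\in\{\ad,\stb\}$. Then $\K=\K_\sigma(D,E)$ has an infinite member iff
its union $Y=\bigcup\K$ is infinite.
\end{theorem}

\begin{proof}
We first read two properties of $\K$ off the definitions.

\smallskip
\noindent(a) \emph{$\K$ is compact.} It is closed, being defined by the
following conditions on $S$, which are local because $\F$ is finitary:
\begin{equation}\label{eq:local}
\begin{array}{ll}
d\in S,\quad e\notin S & \text{for each } d\in D \text{ and each } e\in E;\\
a\notin S \text{ or } b\notin S & \text{for each attack } a\att b;\\
b\in S\Rightarrow S\cap\{a\}^-\neq\emptyset
  & \text{for each attack } a\att b, \text{ if } \sigma=\ad;\\
a\notin S\Rightarrow S\cap\{a\}^-\neq\emptyset
  & \text{for each } a\in A, \text{ if } \sigma=\stb.
\end{array}
\end{equation}

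\noindent(b) \emph{A conflict-free union of one or more members of $\K$ is in
$\K$.} Indeed, the union includes $D$, avoids $E$, and defends or attacks
whatever one of those members does.

\smallskip
If $\K$ has an infinite member, then $Y$ is infinite. Suppose instead that
all members of $\K$ are finite. By (b), $\K$ contains no infinite strictly
increasing sequence, as its union would be an infinite member. So every
member of $\K$ lies inside a maximal member. For $M$ maximal in $\K$ and
$S\in\K$, we claim that
\begin{equation}\label{eq:key}
S\subseteq M \iff S\cap M^-=\emptyset.
\end{equation}
The forward direction holds because $M$ is conflict-free. Conversely, suppose
that $S$ does not attack $M$. Then $M$ does not attack $S$ either, since $S$
is admissible and would attack back. So $S\cup M\in\K$ by (b), and maximality
gives $S\subseteq M$.

Since $M$ is finite, so is $M^-$. By \eqref{eq:key}, the families
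$\{S\in\K:S\subseteq M\}$, for $M$ maximal, therefore form an open cover of
$\K$. By (a), finitely many of them cover $\K$. Thus $Y$ is a union of
finitely many finite sets $M$.
\end{proof}

\begin{remark}
Compactness alone does not give the theorem. In the finitary AF with
$a_i\att a_j$ for all $i<j$, the conflict-free sets are the empty set and the
singletons. They satisfy (a) and (b), and their union is infinite. What fails
is \eqref{eq:key}.

On the other hand, some principle of this kind is unavoidable, because
K\"onig's lemma is a special case of Theorem \ref{thm:main}. On the nodes of
an infinite finitely branching tree, let $s\att t$ when $s,t$ are
incomparable and $|s|\leq|t|$. This AF is finitary, and its conflict-free
sets are the chains. The prefixes of any node form an admissible set, since
if $s\att t$, then the prefix of $t$ of length $|s|$ attacks $s$. So the
theorem yields an infinite chain.
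\end{remark}

We next deduce the drop in complexity. The reasoning follows
\cite[Theorems 19, 21, 24, and 26]{ASM}, except that the conditions
\eqref{eq:local} replace the encodings of extensions into trees used there.

\begin{theorem}[Andrews and San Mauro]\label{thm:upper}
For computably finitary AFs, the problems in the rows $\infad$ and $\infstb$
of Table \ref{table} belong to the classes shown.
\end{theorem}

\begin{proof}
Let $D,E$ be finite, and let $\K$ and $Y$ be as above. All bounds below are
uniform in $\F$, $D$, and $E$. The conditions \eqref{eq:local} can be listed
effectively. By compactness, an effective list of local conditions has no
solution iff some finite part of it has none, and this is a $\Sigma^0_1$
statement.

Let $\sigma=\ad$. The set $Y$ is $\Pi^0_1$, since $b\in Y$ iff
\eqref{eq:local} is consistent with $b\in S$. The union $Y_0$ of the finite
members of $\K$ is $\Sigma^0_1$, since we can decide whether a finite set is
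in $\K$. We have
\[
\K \text{ has an infinite member} \iff
Y_0 \text{ is infinite, or } Y\smallsetminus Y_0\neq\emptyset.
\]
The forward direction holds because $Y$ is then infinite. Conversely, if
$Y_0$ is infinite then Theorem \ref{thm:main} applies, and a member of $\K$
which meets $Y\smallsetminus Y_0$ must be infinite. The first disjunct is
$\Pi^0_2$ and the second is $\Sigma^0_2$, so the property is
$u$-$\Sigma^0_2$.

Let $\sigma=\stb$. Then $\K$ has no infinite member iff there are finite
stable sets $M_1,\dots,M_n$, with $n\geq 0$, such that each $S\in\K$ includes
some $M_i$. For the forward direction, $Y$ is finite by Theorem
\ref{thm:main}, so we can list all of $\K$. For the converse, a stable set
has no conflict-free proper superset. Stability of $M_i$ is $\Pi^0_1$. The
remaining requirement is $\Sigma^0_1$, as it says that \eqref{eq:local}
together with the conditions $M_i\not\subseteq S$ has no solution. Hence
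having an infinite member is $\Pi^0_2$.

Taking $(D,E)$ to be $(\emptyset,\emptyset)$, $(\{a\},\emptyset)$, and
$(\emptyset,\{a\})$ gives the bounds for $\ex$, $\cred$, and the complement
of $\skep$. Finally, there is exactly one infinite $\sigma$-extension iff
there is at least one, and each argument belonging to one of them belongs to
all of them. By the bounds just obtained, this is $\Pi^0_3$.
\end{proof}

The matching lower bounds are proved in Section \ref{sec:supp}.

\section{Infinite complete}\label{sec:co}

Complete extensions are admissible, and every admissible set extends to a
complete one \cite{Dung}. Hence, as noted in \cite{ASM}, $\ex_\infco$ and
$\cred_\infco$ coincide with $\ex_\infad$ and $\cred_\infad$.

The situation changes once we ask to avoid an argument. Property (b) is no
longer available, since two compatible complete extensions may jointly defend
an argument that neither defends alone. We exploit this to code the chains of
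a tree. Chains are used in a similar way for the conflict-free semantics in
\cite[Theorem 13]{ASM}, and simulating Boolean connectives by attacks is a
standard device for finite AFs (see \cite{DD}).

\begin{theorem}\label{thm:co}
$(i)$ The statement of Theorem \ref{thm:main} fails for $\sigma=\co$, even
for a computably finitary AF with $D=\emptyset$ and $|E|=1$.
$(ii)$ For computably finitary AFs, $\skep_\infco$ and $\uni_\infco$ are
$\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
Let $\Tree$ be a computable tree. We may assume that it contains all strings
of length at most $1$, as adding them creates no infinite path. List its
pairs of incomparable nodes computably as $(s_k,t_k)_{k\in\nat}$. Let
$\F_\Tree$ have the following arguments and attacks, for $t\in\Tree$ and
$k\in\nat$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c|c}
\text{argument} & x_t & y_k & z_k & \bar x_t & \bar z_k\\
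\hline
\text{its attackers} & \bar x_t & \bar x_{s_k},\ \bar x_{t_k} & \bar z_k
 & \bar x_t,\ x_t,\ z_0 & \bar z_k,\ y_k,\ z_{k+1},\ z_0
\end{array}
\]
This AF is computably finitary, uniformly in $\Tree$.

Let $V$ be the set of unbarred arguments. The conflict-free sets are exactly
the subsets of $V$. A conflict-free set $S$ never defends a self-attacking
argument $w$: some $v\in S$ would have to attack $w$, and then $S$ would have
to attack $v$. Hence the complete extensions are the sets $S\subseteq V$
which satisfy, for all $t$ and $k$,
\begin{align*}
x_t\in S &\iff x_t\in S \text{ or } z_0\in S,\\
y_k\in S &\iff \{x_{s_k},x_{t_k}\}\subseteq S \text{ or } z_0\in S,\\
z_k\in S &\iff y_k\in S \text{ or } z_{k+1}\in S \text{ or } z_0\in S.
\end{align*}
The only solution containing $z_0$ is $V$. If a solution omits $z_0$, then by
the third line and induction it omits every $z_k$ and every $y_k$. By the
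second line, it is then $\{x_t:t\in C\}$ for a chain $C$ in $\Tree$.
Conversely, every such set is a solution. Therefore
\[
\co(\F_\Tree)=\{V\}\cup\bigl\{\{x_t:t\in C\}: C \text{ is a chain in }\Tree\bigr\}.
\]

For $(i)$, let $\Tree$ consist of the strings of length at most $1$. The
members of $\K_\co(\emptyset,\{z_0\})$ have at most two elements each, and
their union is infinite.

For $(ii)$, note that $V$ is infinite. So the following are equivalent:
$\Tree$ has no infinite path; every infinite complete extension of $\F_\Tree$
contains $z_0$; $\F_\Tree$ has exactly one infinite complete extension. Thus
both problems are $\Pi^1_1$-hard.

The relation $S\in\infco(\F)$ is arithmetical in $S$ and the index of $\F$.
So $\skep_\infco$ is $\Pi^1_1$, as is the statement that $\F$ has at most one
infinite complete extension. If there is exactly one, it is $\Delta^1_1$,
since it is both the union and the intersection of $\infco(\F)$. Hence $\F$
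satisfies $\uni_\infco$ iff it has at most one infinite complete extension
and it has one which is $\Delta^1_1$. Kleene's theorem on restricted
quantification \cite[4D.3]{Mos} states that if $P(e,S)$ is $\Pi^1_1$, then so
is $(\exists S\in\Delta^1_1)\,P(e,S)$. It follows that $\uni_\infco$ is
$\Pi^1_1$.
\end{proof}

\section{Conclusions}

Three properties account for the theorem of Andrews and San Mauro. In a
finitary AF, the relevant extensions form a compact family; they answer every
attack; and they are closed under conflict-free unions. The proof of Theorem
\ref{thm:main} uses nothing else, so it applies to every closed family of
admissible sets of a finitary AF which has the third property. Complete
extensions can lack that property. By Theorem \ref{thm:co}, skeptical
acceptance and uniqueness for infinite complete extensions stay outside the
arithmetical hierarchy even for computably finitary AFs.

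\section{Supplementary Material}\label{sec:supp}

\subsection{Details for Section \ref{sec:main}}

We check that the bounds of Theorem \ref{thm:upper} are sharp. The
constructions are minor variants of those in
\cite[Theorems 20, 21, 25, and 26]{ASM}. We use the standard normal forms: a
$\Pi^0_2$ statement can be written as ``$P$ is infinite'', a $\Sigma^0_2$
statement as ``$Q$ is finite'', and a $\Pi^0_3$ statement as ``every $Q_i$ is
finite'', where $P,Q,Q_i\subseteq\nat$ are computable uniformly in the
parameters. We may assume that $0\in P$ and $1\notin P$.

\subsubsection*{Existence and acceptance}
Let $\mathcal H$ have arguments $h_s$, with $h_0\att h_s$ for $s\notin P$.
Its only stable extension is $\{h_s:s\in P\}$, and its admissible sets are
the subsets of that set. So it has an infinite stable extension iff $P$ is
infinite.

Let $\mathcal G$ have arguments $g_s$, with $g_{s+1}\att g_s$ for all $s$,
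and $g_s\att g_s$ when $\lfloor s/2\rfloor\in Q$. An admissible set
containing $g_s$ contains every $g_{s+2k}$. If $Q$ is infinite, one of these
attacks itself, so only the empty set is admissible. If $Q$ is finite, then
$\{g_{2k}:k\geq m\}$ is admissible for large $m$. So the disjoint union of
$\mathcal G$ and $\mathcal H$ has an infinite admissible extension iff $Q$ is
finite or $P$ is infinite.

In both cases, an infinite extension exists iff $h_0$ belongs to some
infinite extension, iff $h_1$ is missing from some infinite extension. This
gives the lower bounds for $\ex$, $\cred$, and $\skep$.

\subsubsection*{Uniqueness in the stable case}
Take arguments $a_i,b_i$ which attack each other, for $i\in\nat$. Also let
$a_i$ attack $a_j$ and $b_j$ whenever $j>i$ and $j\notin Q_i$. The set of all
$b_j$ is the only stable extension containing no $a_i$. If $Q_i$ is finite,
then every conflict-free set containing $a_i$ is finite. If $Q_i$ is
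infinite, then
\[
\{a_i\}\cup\{b_j: j<i\}\cup\{b_j: j>i,\ j\in Q_i\}
\]
is a second infinite stable extension. So $\uni_\infstb$ holds iff every
$Q_i$ is finite.

\subsubsection*{Uniqueness in the admissible case}
Let $\Tree$ be the tree of strings $0^i1^k$ with $i,k\in\nat$ and
$k\leq|Q_i|+1$. Take arguments $t$ and $\bar t$ for $t\in\Tree$. Let $t$
attack $\bar t$, let $\bar t$ attack itself and the children of $t$, and let
siblings in $\Tree$ attack each other. The tree is infinite and computably
enumerable, and its pairs of siblings are exactly the pairs $0^{i+1},0^i1$.
So the AF is computably finitary once its arguments are numbered in order of
enumeration.

The admissible sets are the prefix-closed subsets of $\Tree$ with no two
siblings, that is, the prefix-closed chains. The infinite ones correspond to
the infinite paths of $\Tree$. These are $000\cdots$ and, for each infinite
$Q_i$, the path $0^i111\cdots$. So $\uni_\infad$ holds iff every $Q_i$ is
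finite.

\end{document}
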